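# Minimax Optimal Scanning Protocols for Fiber Tracing in High Order Tensor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax theory for tracing neural fibers from diffusion MRI counts voxels and keeps the noise per voxel fixed. A scanner instead spends its time on noisy integrals of the signal against encoding patterns, and it may choose each pattern after seeing earlier data. We determine the accuracy that $n$ such measurements can give. We assume Gaussian noise, a field with $s\ge2$ bounded derivatives in dimension $d\ge3$, a fiber direction that depends smoothly on the field, and fibers transversal to the slices.

For any set of patterns that includes slice imaging, we consider the shortest equal-tailed confidence interval for a coordinate of the fiber endpoint, over all sequential protocols. On nondegenerate classes its length is asymptotically a modulus of continuity, with constant one, and two stages attain it. We then find the rates. For $d=3$ and $s=2$ the worst-case rate is $n^{-1/5}$ for slice imaging, $n^{-2/9}$ for volumetric Fourier imaging, $n^{-3/13}$ with one added quadratic encoding field, and $n^{-1/4}$ for arbitrary bounded patterns. No protocol fixed in advance beats $n^{-2/9}$. No finite set of polynomial encoding fields beats $n^{-3/13}$ by more than a logarithmic factor. With arbitrary bounded patterns, a single scan gives root mean squared error of order $n^{-1/4}$ at every point of every fiber.

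# 1 Introduction

Diffusion magnetic resonance imaging (MRI) is the standard way to map nerve fibers in the living brain. Scanner time is limited, so every study must decide how to spend it. Banerjee (2020) gave minimax lower bounds for fiber estimation in high order tensor models and proposed ranking scanning protocols by the constant in front of the minimax rate. That work compared five protocols empirically and left optimal constants open. Here we optimize over all protocols, including sequential ones, and ask how the answer depends on the scanner.

## 1.1 Review of MRI acquisition

An MRI measurement is the integral of the signal against a bounded pattern, plus Gaussian noise; see Macovski (1996). In slice imaging the pattern is a plane wave inside a slab, and in volumetric imaging it is a three-dimensional plane wave. Nonlinear encoding fields give curved waves (Hennig et al., 2008). Selective excitation gives more general patterns (Pauly, Nishimura and Macovski, 1989). Data-driven choice of patterns goes back at least to Zientara, Panych and Jolesz (1994), and Puglisi et al. (2026) give a recent empirical study.

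Voxel noise is therefore tied to resolution. If $n$ measurements are spread over $\nu$ Fourier coefficients, each of the $\nu$ voxels has noise variance of order $\nu^2/n$. We use $n$ as the measure of scan time.

## 1.2 Review of integral curve estimation

Koltchinskii, Sakhanenko and Cai (2007) formulated fiber tracing as the estimation of an integral curve. Carmichael and Sakhanenko (2015) extended their method to high order tensors. With $\nu$ locations, fixed noise and two derivatives, the rate is $\nu^{-2/(d+3)}$. Matching lower bounds appear in Sakhanenko (2011), Banerjee (2020) and Banerjee, Sakhanenko and Zhu (2023). Sakhanenko (2013) studied the number of gradient directions, and Oh and Sakhanenko (2026) developed joint inference for several curves.

The closest work on design is Chang, Hu and Mostajeran (2026). They use a pilot estimate to place point measurements near the curve and obtain the parametric rate. A bounded pattern concentrated near a curve collects little signal, so that strategy does not transfer to MRI. Our lower bounds show that the parametric rate is impossible here.

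## 1.3 Review of minimax bounds and optimal design

For a linear functional on a convex class, optimal inference is governed by a modulus of continuity; see Donoho (1994) and Armstrong and Kolesár (2018). Duality for the choice of measurements goes back to Elfving (1952); see also Juditsky and Nemirovski (2020). Theorem 1 combines these ideas with a comparison of experiments in the sense of Blackwell (1953) and a linearization at a pilot estimate.

The rates come from harmonic analysis. The contrast between straight and curved fibers parallels the growth of the absolute Fourier norm of $e^{i\lambda\gamma}$; see Kahane (1970). Our use of a random rough curve to force cancellation is in the spirit of Catellier and Gubinelli (2016).

## 1.4 Model

Put $m=d-1$ and write $x=(t,y)\in\mathbb R\times\mathbb R^m$, where $t$ is the slice coordinate. The unknown field is $f:\mathbb R^d\to\mathbb R^J$, and we observe

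$$Y_i=\int\phi_i(x)\langle b_i,f(x)\rangle\,dx+Z_i,\qquad i=1,\dots,n.\tag{1.1}$$

The vector $b_i\in\mathcal B$ represents a diffusion gradient. The pattern $\phi_i$ belongs to a set $\Phi$, which we call the *scanner*.

If the signal is expanded in tensors, $f$ is the vectorized tensor. If the logarithm of the signal is expanded, as in Banerjee (2020), $f$ lists the unweighted signal and the signals along the available gradients. Then $\mathcal B$ consists of coordinate vectors, and the tensor is obtained from $f$ by logarithms and least squares.

Away from degenerate tensors, a chosen pseudo-eigenvector $v$ is a smooth function of $f(x)$. Where $v_1\ne0$, so is the slope $U=(v_2,\dots,v_d)/v_1$. We take $U$ to be extended smoothly from the values of interest to $\mathbb R^J$. The fiber with seed $a$ solves

$$\dot\gamma_f(t,a)=U\big(f(t,\gamma_f(t,a))\big),\qquad\gamma_f(0,a)=a,\qquad0\le t\le1.\tag{1.2}$$

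Our main target is $\theta(f)=\langle e,\gamma_f(1,a_0)\rangle$, for a fixed seed $a_0$ and unit vector $e$. "The fiber of $f$" means the one from $a_0$.

A *protocol* chooses $(\phi_i,b_i)$ measurably from earlier observations and auxiliary randomness. It is *fixed* if it does not use the observations.

Let $\Phi_\infty$ consist of all measurable $\phi$ with $|\phi|\le1$. Given smooth encoding fields $\psi=(y,\psi_{m+1},\dots,\psi_N):\mathbb R^d\to\mathbb R^N$, put

$$\Phi_\psi=\{\mathbf 1_I(t)\cos(k\cdot\psi(x)+\beta):\ I\text{ an interval},\ k\in\mathbb R^N,\ \beta\in\mathbb R\}.$$

We write $\Phi_q$ when $\psi=(y,t,\dots,t^{q-1})$. Thus $\Phi_1$ is slice imaging and $\Phi_2$ is volumetric Fourier imaging, with optional slab selection.

## 1.5 Notations

The norm $\|F\|_j$ is the largest supremum norm of a weak derivative of order at most $j$. The Fourier transform is $F^\wedge(\xi)=\int F(x)e^{-i\xi\cdot x}dx$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. We set

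$$\rho_q=\frac{s}{2s+2m+2/q},\qquad 1\le q\le\infty.$$

Section 2 states the results, Sections 3 and 4 interpret them, and Section 5 contains the proofs.

# 2 Assumptions and main results

## 2.1 Assumptions

**(A1)** The numbers $d\ge3$ and $s\ge2$ are integers. The field belongs to $\mathcal F=\{f:\operatorname{supp}f\subset G,\ \|f\|_s\le L\}$, where $G$ is a closed cube.

**(A2)** The map $U:\mathbb R^J\to\mathbb R^m$ is smooth and bounded. Seeds lie in a compact set $\mathcal S\ni a_0$. The interior of $G$ contains $[0,1]\times\{y:\operatorname{dist}(y,\mathcal S)\le\sup|U|\}$.

**(A3)** The set $\mathcal B$ is bounded and spans $\mathbb R^J$. The $Z_i$ are independent standard normal variables, independent of the auxiliary randomness.

**(A4)** The scanner satisfies $\Phi=-\Phi$ and $\Phi_1\subset\Phi\subset\Phi_\infty$.

These four assumptions hold throughout. Call $f_0\in\mathcal F$ *regular* if $\|f_0\|_s<L$ and $U'(f_0)$ has rank $m$ along its fiber. The rank condition holds wherever $U$ is the slope of a pseudo-eigenvector, because rotating the tensor rotates that vector. The worst-case lower bounds also require that the class contain a uniform bundle.

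**(A5)** Some regular field $f_*$ equals a constant $c_*$ on a neighborhood of its fiber.

## 2.2 Main results

Fix $\alpha\in(0,1/2)$, let $z_\alpha$ be the upper normal $\alpha$-quantile, and put $\varepsilon_n=2z_\alpha/\sqrt n$. An estimator $\hat\theta$ and a length $\Delta$ are *valid* on $\mathcal A\subset\mathcal F$ if

$$\mathbb P_f\big(\hat\theta-\theta(f)>\Delta/2\big)\le\alpha,\qquad\mathbb P_f\big(\hat\theta-\theta(f)<-\Delta/2\big)\le\alpha\qquad\text{for all }f\in\mathcal A.$$

Let $\Delta_n(\mathcal A)$ be the infimum of valid nonrandom lengths over all protocols and estimators. By Chebyshev's inequality, a lower bound for $\Delta_n$ is also one for the minimax root mean squared error, up to a constant. Define

$$\|\eta\|_\Phi=\sup_{\phi\in\Phi,\,b\in\mathcal B}\Big|\int\phi\langle b,\eta\rangle\Big|,\qquad\Omega(\mathcal A,\varepsilon)=\sup\{\theta(f)-\theta(f'):f,f'\in\mathcal A,\ \|f-f'\|_\Phi\le\varepsilon\}.$$

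Local statements refer to the neighborhoods

$$\mathcal F_n(f_0)=\{f\in\mathcal F:\|f-f_0\|_\infty\le r_n\},\qquad r_n=n^{-s/(2s+2d+1)}\log n.$$

**Theorem 1.** *For every scanner and every nonempty closed convex $\mathcal A\subset\mathcal F$,*

$$\Omega(\mathcal A,\varepsilon_n)\le\Delta_n(\mathcal A)\le(1+o(1))\,\Omega(\mathcal A,\varepsilon_n)+o(n^{-\rho_\infty}).$$

*A two-stage protocol attains the upper bound. For $\mathcal A=\mathcal F$ and large $n$, it reports a random length $\hat\Delta$ that is valid on $\mathcal F$. For every $f\in\mathcal F$, with $\mathbb P_f$-probability at least $1-n^{-2}$,*

$$\hat\Delta\le(1+o(1))\,\Delta_n(\mathcal F_n(f))+o(n^{-\rho_\infty}).$$

*All $o(\cdot)$ terms are uniform in $\Phi$, $\mathcal A$ and $f$.*

Thus one redesign during the scan suffices. The protocol does as well as a fully sequential one that is told a small neighborhood of the true field.

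To evaluate the modulus, let $\gamma$ be the fiber of $f_0$ and let $\psi$ have $N=m+q-1$ components. For $k\in\mathbb R^N$ put

$$g_k(t)=k\cdot\psi(t,\gamma(t)),\qquad\xi_k(t)=\nabla_y(k\cdot\psi)(t,\gamma(t)),$$

$$W(t)k=\big(\xi_k(t),g_k'(t),\dots,g_k^{(q-1)}(t)\big)\in\mathbb R^N.$$

Call the fiber *aligned* if the space $\{k:g_k\text{ is constant}\}$ has dimension $m$. For $\Phi_q$ the matrix $W(t)$ is block triangular with a constant nonzero determinant, and the aligned fibers are the polynomial curves of degree less than $q$.

**Theorem 2.** *Let $f_0$ be regular.*

*(a) For every scanner, $\Omega(\mathcal F_n(f_0),\varepsilon_n)\ge cn^{-\rho_\infty}$ for large $n$. Hence $\Delta_n(\mathcal A)/\Omega(\mathcal A,\varepsilon_n)\to1$ for $\mathcal A=\mathcal F_n(f_0)$ and for $\mathcal A=\mathcal F$. For $\Phi_\infty$ we have $\Delta_n(\mathcal F_n(f_0))\asymp n^{-\rho_\infty}$.*

*(b) Let $\Phi=\Phi_\psi$ with $N=m+q-1$. Suppose that $\gamma\in C^q$ and that $W(t)$ is invertible for all $t\in[0,1]$. Then*

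$$\Delta_n(\mathcal F_n(f_0))\asymp\begin{cases}n^{-\rho_\infty}&\text{if the fiber is aligned,}\\ n^{-\rho_q}&\text{otherwise.}\end{cases}$$

The reason for the exponent is geometric. Unless the fiber is aligned, waves of wavelength $h$ can follow it in all transverse directions only over arcs of length about $h^{1/q}$. Each arc must then be measured separately.

A scanner, which may depend on $n$, has *polynomial complexity* if, for some $C_0$ and all large $n$, there is a set $\Phi'\subset\Phi_\infty$ of at most $n^{C_0}$ patterns such that

$$\sup_{\phi\in\Phi}\ \min_{\phi'\in\Phi'}\ \sup_{f\in\mathcal F}\Big|\int(\phi-\phi')f\Big|\le1/n.$$

**Theorem 3.** *Assume (A5). The following statements hold for large $n$.*

*(a) For $\Phi_q$ with $1\le q\le s+1$ or $q=\infty$, we have $\Delta_n(\mathcal F)\asymp n^{-\rho_q}$.*

*(b) For any fixed protocol, even with $\Phi=\Phi_\infty$, every nonrandom length valid on $\mathcal F$ is at least $cn^{-\rho_2}$.*

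*(c) For any scanner of polynomial complexity, $\Delta_n(\mathcal F)\ge c\,(n\log^6n)^{-\rho_{s+1}}$. This applies to $\Phi_\psi$ whenever the components of $\psi$ are polynomials.*

Improving on $\rho_2$ in the worst case therefore requires both sequential design and patterns beyond $\Phi_2$. Improving on $\rho_{s+1}$ requires a superpolynomial number of distinguishable patterns. Our last result shows that the exponents $\rho_2$ and $\rho_\infty$ do not require a separate scan for each fiber.

**Theorem 4.** *For $q=2$ there is a fixed protocol in $\Phi_2$, and for $q=\infty$ there is a two-stage protocol in $\Phi_\infty$, with an estimator satisfying*

$$\sup_{f\in\mathcal F}\ \sup_{\tau\in[0,1],\,a\in\mathcal S}\ \mathbb E_f|\hat\gamma(\tau,a)-\gamma_f(\tau,a)|^2\le Cn^{-2\rho_q}.$$

*Neither protocol depends on $(\tau,a)$.*

## 2.3 Parametric subclass of fields

The lower bounds in Theorem 3 bend the uniform bundle of (A5) and then perturb it in a thin tube. Its fiber is $\gamma_*(t)=a_0+tU(c_*)$. Let $E$ be a smooth local right inverse of $U$ with $E(U(c_*))=c_*$. Let $\chi_*$ be a smooth cutoff that equals one near this fiber and is supported in $G$, where $f_*=c_*$.

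Choose $\chi_0,\sigma\in C_c^\infty(0,1)$ with $0\le\chi_0\le1$, $\chi_0\not\equiv0$, and $\sigma=1$ on the support of $\chi_0$. For smooth $X:[0,1]\to\mathbb R$ define

$$\gamma^X=\gamma_*+\sigma X\,(1,0,\dots,0),\qquad f^X(t,y)=f_*(t,y)+\chi_*(t,y)\big\{E(\dot\gamma^X(t))-c_*\big\}.$$

Let $H(z)=H_1(z_1)H_2(z_2,\dots,z_m)$ be smooth and compactly supported, with $H(0)=1$ and $\int H_1=0$. With $w_*=U'(c_*)^Te$, put

$$\eta_h^X(t,y)=h^s\chi_0(t)\,H\Big(\frac{y-\gamma^X(t)}h\Big)\,w_*.$$

We will choose $X$ at random, so that the measurements in question barely see this tube.

# 3 Neuroimaging example

Take $d=3$ and $s=2$, as in Banerjee (2020). Then $\rho_q=q/(4q+1)$, and under (A1)–(A5) we obtain the following table.

| Scanner | Protocols | Worst-case rate |
|---|---|---|
| Slice imaging, $\Phi_1$ | sequential | $n^{-1/5}$ |
| Volumetric imaging, $\Phi_2$ | fixed or sequential | $n^{-2/9}$ |
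| One added quadratic field, $\Phi_3$ | sequential | $n^{-3/13}$ |
| $\Phi_q$ with $3<q<\infty$ | sequential | $n^{-3/13}$, up to logarithms |
| All bounded patterns, $\Phi_\infty$ | fixed | $n^{-2/9}$ |
| All bounded patterns, $\Phi_\infty$ | sequential | $n^{-1/4}$ |

The five protocols compared by Banerjee (2020) all use slice imaging. In our model, no choice of gradients or repetitions lifts such a protocol above the exponent $1/5$. Keeping the noise per voxel fixed is costlier still. In a volumetric scan it requires $n\asymp\nu^2$, so the classical rate $\nu^{-1/3}$ becomes $n^{-1/6}$.

Theorem 2(b) also covers a standard shim field. For $\psi=(y,\,t,\,t^2-|y|^2/2)$ and $k=(\xi,\mu_1,\mu_2)$, the equation $\xi_k(t)=0$ gives

$$g_k'(t)=\mu_1+2\mu_2t,\qquad g_k''(t)=\mu_2(2-|\dot\gamma(t)|^2).$$

Hence $W(t)$ is invertible exactly when $|\dot\gamma(t)|^2\ne2$. This scanner has local rate $n^{-3/13}$ at every regular field whose fiber is $C^3$, is not aligned, and avoids that slope.

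# 4 Remarks and Discussion

The set $\mathcal B$ of diffusion gradients does not affect the exponents. It enters the constant through $\|\cdot\|_\Phi$. By Theorems 1 and 2(a), the ratio of two moduli is asymptotically the ratio of the best accuracies of two scanners or two gradient tables. This gives an exact version of the comparison proposed by Banerjee (2020).

Theorems 2(b) and 3(c) describe different fibers. Each added encoding field helps on sufficiently smooth, non-aligned fibers. The gain stops at $q=s+1$ on the roughest fibers that $\mathcal F$ allows.

Model (1.1) ignores relaxation, subject motion and limits on gradient speed. Restricting the permitted sequences of patterns leaves the lower bounds intact. The upper bounds describe an idealized scanner. They use the values of $s$ and $L$, and we make no claim about computational cost.

# 5 Proofs

Put $\delta_n=r_n^{2-1/s}$. By (A1),

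$$(2s-1)(2s+2d-2)-s(2s+2d+1)=2(s-1)(d-3)+2s^2-s-4>0,$$

so $\delta_n=o(n^{-\rho_\infty})$.

Let $K$ be a real even Schwartz function whose Fourier transform equals one near zero and vanishes outside the unit ball. It is defined on $\mathbb R^m$ unless stated otherwise, and $K_h$ is its rescaling to width $h$ with integral one. If the derivatives of order $j$ of $F$ are bounded, Taylor's formula gives $\|K_h*F-F\|_\infty\le Ch^j$.

## 5.1 Main lemmas

For $f_0\in\mathcal F$ put $\gamma=\gamma_{f_0}$, $\Gamma=\partial_a\gamma$ and

$$\Lambda(t,a)=\Gamma(t,a)^{-1}U'\big(f_0(t,\gamma(t,a))\big),\qquad\mathcal L_{\tau,a}\eta=\Gamma(\tau,a)\int_0^\tau\Lambda(t,a)\,\eta(t,\gamma(t,a))\,dt.$$

Omitting the argument $a_0$, write

$$\mathcal L\eta=\langle e,\mathcal L_{1,a_0}\eta\rangle=\int_0^1\langle w(t),\eta(t,\gamma(t))\rangle\,dt.$$

Since $\dot\Gamma=\partial_y(U\circ f_0)\Gamma$, the matrices $\Gamma^{\pm1}$ are bounded, and $w$ is bounded and Lipschitz, uniformly in $f_0$. If $f_0$ is regular, $w$ never vanishes. Also $\|\gamma(\cdot,a_0)\|_{s+1}\le C$ by (1.2).

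**Lemma 1.** *Uniformly over $f,f_0\in\mathcal F$ and $(\tau,a)$,*

$$|\gamma_f(\tau,a)-\gamma_{f_0}(\tau,a)-\mathcal L_{\tau,a}(f-f_0)|\le C\|f-f_0\|_\infty^{2-1/s}.$$

*Proof.* Put $\eta=f-f_0$, $r=\|\eta\|_\infty$, $u=U\circ f$ and $u_0=U\circ f_0$. The Landau–Kolmogorov inequality gives $\|\nabla\eta\|_\infty\le Cr^{1-1/s}$, and the same bound follows for $\nabla(u-u_0)$. By Gronwall's inequality, $\zeta=\gamma_f-\gamma_{f_0}$ is $O(r)$. As $\nabla u_0$ is Lipschitz,

$$\begin{aligned}\dot\zeta&=\{u_0(t,\gamma+\zeta)-u_0(t,\gamma)\}+(u-u_0)(t,\gamma+\zeta)\\&=\partial_yu_0(t,\gamma)\,\zeta+U'(f_0(t,\gamma))\,\eta(t,\gamma)+O(r^{2-1/s}).\end{aligned}$$

Variation of constants finishes the proof. ∎

**Lemma 2.** *For large $n$ there is a fixed protocol in $\Phi_1$ with $n_0=\lfloor n/\log n\rfloor$ measurements, and an estimator $\tilde f$ taking finitely many values in $\mathcal F$, such that*

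$$\sup_{f\in\mathcal F}\mathbb P_f(\|\tilde f-f\|_\infty>r_n/2)\le n^{-2}.$$

*Proof.* Put $h=(n^{-1}\log^2n)^{1/(2s+2d+1)}$. Periodize the fields in $y$, with period twice the side of $G$, and define

$$Tf(j,y)=\frac1h\int_{jh}^{(j+1)h}(K_h*f(t,\cdot))(y)\,dt.$$

Only $O(h^{-1})$ slabs meet $G$. For each of them, $Tf(j,\cdot)$ is a trigonometric polynomial with $O(h^{-m})$ coefficients. Thus $Tf$ is determined by $O(h^{-d})$ measurements from $\Phi_1$, with $b$ in a fixed basis.

Repeat each measurement about $cn_0h^d$ times. The resulting estimate $\hat T$ has centered Gaussian errors, with variance at most

$$Ch^{-2}h^{-m}/(n_0h^d)\le Ch^{2s}/\log n.$$

By Bernstein's inequality, the supremum of each error polynomial is at most twice its maximum on a grid of $O(h^{-m})$ points. A union bound gives $\|\hat T-Tf\|_\infty\le Ch^s$ with probability at least $1-n^{-2}$.

The class $\mathcal F$ is compact in the supremum norm. Let $\tilde f$ minimize $\|\hat T-Tf'\|_\infty$ over a finite $h^s$-net of $\mathcal F$. On the event above, $\eta=\tilde f-f$ satisfies $\|T\eta\|_\infty\le Ch^s$. Hence all slab averages of $\eta(\cdot,y)$ are $O(h^s)$.

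On $s$ consecutive slabs, $\eta(\cdot,y)$ is within $Ch^s$ of a polynomial of degree less than $s$. A scalar polynomial of that degree with $s$ vanishing slab averages has $s$ zeros and so is zero. By rescaling and equivalence of norms, the polynomial is bounded there by a constant times its largest slab average. Therefore $\|\eta\|_\infty\le Ch^s=o(r_n)$. ∎

The next lemma builds the integral along a fiber out of available patterns.

**Lemma 3.** *Let $\Phi=\Phi_\psi$ with $N=m+q-1$. Suppose that $\|\gamma\|_q$ and $\sup_t\|W(t)^{-1}\|$ are finite. For $\eta\in\mathcal F-\mathcal F$ and small $h$,*

$$|\mathcal L\eta|\le C\big(h^s+h^{-m-1/q}\|\eta\|_\Phi\big).\tag{5.1}$$

*The constants depend on $f_0$ only through these two bounds. If the fiber is aligned, $1/q$ can be replaced by zero. For $\Phi_\infty$, (5.1) holds with $q=\infty$, uniformly in $f_0\in\mathcal F$.*

*Proof.* Expand $w$ in a basis taken from $\mathcal B$. It suffices to bound $\int_0^1w(t)F(t,\gamma(t))dt$ for scalar Lipschitz $w$ and $F=\langle b,\eta\rangle$. For $\Phi_\infty$, use the pattern $ch^m\mathbf 1_{[0,1]}(t)w(t)K_h(y-\gamma(t))$.

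For $\Phi_\psi$ we have $|\int\mathbf 1_Ie^{ik\cdot\psi}F|\le\|\eta\|_\Phi$ for all $I$ and $k$. The coordinates $y$ are among the encoding fields. Fourier inversion in $y$ and integration by parts in $t$ therefore give

$$\Big|\int_I\!\int u(t)\chi(y)e^{ik\cdot\psi}F\,dy\,dt\Big|\le C\Big(\|u\|_\infty+\int_I|u'|\Big)\|\chi^\wedge\|_{L^1}\|\eta\|_\Phi.\tag{5.2}$$

Consider $I=[t_0,t_0+\ell]\subset[0,1]$. For $\xi\in\mathbb R^m$ put $k(\xi)=W(t_0)^{-1}(\xi,0)$, and define $\Psi:\mathbb R^d\to\mathbb R^m$ by $\xi\cdot\Psi=k(\xi)\cdot\psi$. Then $\partial_y\Psi(t_0,\gamma(t_0))$ is the identity. The derivatives of $P(t)=\Psi(t,\gamma(t))$ of orders $1,\dots,q-1$ vanish at $t_0$, so $|P'|\le C\ell^{q-1}$ on $I$.

There are $\varrho,\ell_0>0$, independent of $t_0$, with the following property. If $\ell\le\ell_0$ and $t\in I$, then $|\gamma(t)-\gamma(t_0)|\le\varrho$, and $\partial_y\Psi(t,y)$ is within $1/2$ of the identity for $|y-\gamma(t_0)|\le3\varrho$. In particular, $\Psi(t,\cdot)$ is a diffeomorphism on that ball.

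Take a smooth $\chi$ equal to one within distance $\varrho$ of $\gamma(t_0)$ and zero beyond distance $2\varrho$. Put $D(t)=\det\partial_y\Psi(t,\gamma(t))$. The substitution $z=\Psi(t,y)$ gives

$$F(t,\gamma(t))=D(t)\int K_h\big(\Psi(t,y)-P(t)\big)\chi(y)F(t,y)\,dy+O(h^s).$$

Up to $O(\ell h^s)$, the integral of $w(t)F(t,\gamma(t))$ over $I$ is thus

$$(2\pi)^{-m}\int K^\wedge(h\xi)\int_I\!\int\big\{w(t)D(t)e^{-i\xi\cdot P(t)}\big\}\chi(y)e^{ik(\xi)\cdot\psi}F\,dy\,dt\,d\xi.$$

For $|\xi|\le1/h$ and $\ell\le h^{1/q}$, the factor in braces is bounded and has variation at most $C(1+\ell^q/h)\le C$. By (5.2), the display is at most $Ch^{-m}\|\eta\|_\Phi$ in absolute value. Summing over $O(h^{-1/q})$ intervals proves (5.1).

If the fiber is aligned, the space $\{k:g_k\text{ is constant}\}$ lies in $\{k(\xi):\xi\in\mathbb R^m\}$ and has the same dimension. The two spaces coincide, so $P$ is constant. A bounded number of intervals of length at most $\ell_0$ then suffices. ∎

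For the converse we use two standard estimates; see Stein (1993, Chapter VIII).

- *Van der Corput's estimate.* If $\varphi\in C^j$ is real, $j\ge2$ and $|\varphi^{(j)}|\ge\lambda$ on an interval $I$, then $|\int_Iue^{i\varphi}|\le C_j\lambda^{-1/j}(\|u\|_\infty+\int_I|u'|)$. On a bounded interval the case $j=1$ follows by integration by parts if also $|\varphi''|\le C\lambda$.
- *Nonstationary phase.* If $\chi\in C_c^\infty$ and $|\nabla\varphi|\ge c$ on its support, then $\int\chi e^{i\lambda\varphi}=O(\lambda^{-j})$ for every $j$. This is uniform over such real phases with uniformly bounded derivatives of each order.

**Lemma 4.** *Let $f_0$ be regular. For small $h$ there is $\eta_h$, supported in $G$, such that for every scanner*

$$\|\eta_h\|_s\le C,\qquad\|\eta_h\|_\infty\le Ch^s,\qquad\mathcal L\eta_h\ge ch^s,\qquad\|\eta_h\|_\Phi\le Ch^{s+m}.$$

*In the non-aligned case of Theorem 2(b), one can arrange that $\|\eta_h\|_\Phi\le Ch^{s+m+1/q}$.*

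*Proof.* Take $t_0\in(0,1)$ and a unit vector $\nu\in\mathbb R^m$. Let $H_0$ be a real Schwartz function with $H_0(0)=1$ whose Fourier transform is supported within distance $1/4$ of $\pm\nu$.

Let $B$ be a small ball about $\gamma(t_0)$, and let $\chi\in C_c^\infty(B)$ equal one near its center. Let $T\subset(0,1)$ be a short open interval about $t_0$ on which $\chi(\gamma(t))=1$ and $\langle w(t),w(t_0)\rangle>0$. For a nonzero $u\in C_c^\infty(T)$ with $u\ge0$, put

$$\eta_h(t,y)=h^su(t)\chi(y)H_0\Big(\frac{y-\gamma(t)}h\Big)w(t_0).$$

Each derivative costs at most a factor $C/h$, and the $L^1$ norm is $O(h^{s+m})$. The four displayed bounds follow.

Now consider the non-aligned case. Since $W(t)$ is invertible, there are continuous $p(t)\in\mathbb R^m$ and $c_j(t)\in\mathbb R$ with

$$g_k^{(q)}=p\cdot\xi_k+\sum_{j=1}^{q-1}c_j\,g_k^{(j)}\qquad\text{for all }k.\tag{5.3}$$

Suppose that $p\equiv0$. By uniqueness for linear differential equations, $g_k$ is then constant whenever $g_k'(0)=\dots=g_k^{(q-1)}(0)=0$. These $k$ form a space of dimension $m$, so the fiber would be aligned. We may therefore choose $t_0$ with $p(t_0)\ne0$, and we take $\nu=p(t_0)/|p(t_0)|$.

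It remains to prove, uniformly in $I$ and $k$, that

$$\mathcal I=\int_I\!\int u(t)\chi(y)H_0\Big(\frac{y-\gamma(t)}h\Big)e^{ik\cdot\psi(t,y)}dy\,dt=O(h^{m+1/q}).$$

Put $M(k)=\max_{1\le j\le q}|g_k^{(j)}(t_0)|$. We first choose a small $\delta>0$, and then shrink $B$ and $T$.

*Case 1: $M(k)\le\delta|k|$ or $|k|\le\delta/h$.* Under the first condition, invertibility of $W(t_0)$ gives $|\xi_k(t_0)|\ge c|k|$, while (5.3) gives $|\nu\cdot\xi_k(t_0)|\le C\delta|k|$. For small $\delta$, $B$ and $T$, the vector $v=\nabla_y(k\cdot\psi)$ then satisfies $|v|\ge c|k|$ and $|\nu\cdot v|\le|v|/4$ on $T\times B$.

Every $\zeta\in\operatorname{supp}H_0^\wedge$ satisfies $|\nu\cdot\zeta|\ge3|\zeta|/5$. The two cones meet only at zero, so

$$|\zeta/h+v|\ge c(1/h+|k|).$$

This inequality also holds when $|k|\le\delta/h$. Insert the Fourier representation of $H_0$ and apply nonstationary phase in $y$, with $\lambda=1/h+|k|$. We obtain $\mathcal I=O(h^{m+1})$.

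*Case 2: $|k|>\delta/h$ and $|g_k^{(j)}(t_0)|>\delta|k|$ for some $1\le j\le q$.* Substitute $y=\gamma(t)+hz$. Only $|hz|\le\operatorname{diam}B$ contributes. For small $B$ and $T$, the phase $\varphi_z(t)=k\cdot\psi(t,\gamma(t)+hz)$ satisfies $|\varphi_z^{(j)}|\ge\delta|k|/2$ and $|\varphi_z''|\le C|k|$ on $T$. The amplitude $u(t)\chi(\gamma(t)+hz)$ has uniformly bounded variation. Van der Corput's estimate gives

$$|\mathcal I|\le Ch^m|k|^{-1/j}\int|H_0|\le Ch^{m+1/q}.\qquad\blacksquare$$

The last two lemmas concern the subclass of Section 2.3.

**Lemma 5.** *Under (A5) there are $\varrho,c_0,c_1>0$ such that the following holds for $\|X\|_{s+1}\le\varrho$, $0<c\le c_0$ and small $h$. The field $f^X$ is regular and has fiber $\gamma^X$. The fields $c\eta_h^X$ and $f^X+c\eta_h^X$ belong to $\mathcal F$, and*

$$\theta(f^X+c\eta_h^X)-\theta(f^X)\ge c_1ch^s.$$

*Moreover, for each $\phi\in\Phi_\infty$ and each $h$ there is $F$, independent of $X$ and with $|F|\le C$, such that*

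$$\int\phi\,\eta_h^X=h^{s+m}Q(\phi,X)\,w_*,\qquad Q(\phi,X)=\int_0^1\!\!\int_{\mathbb R}F(t,z)H_1\big(z-X(t)/h\big)dz\,dt.\tag{5.4}$$

*Proof.* We have $\|f^X-f_*\|_s\le C\varrho$ and $\|\eta^X_h\|_s\le C$, which give the membership claims. For small $\varrho$, we have $U(f^X(t,y))=\dot\gamma^X(t)$ near the graph of $\gamma^X$. So this curve is the fiber and $\Gamma$ is the identity. The rank condition persists, and $w(t)$ is uniformly close to $w_*\ne0$. Lemma 1 gives the separation, since its remainder is $O(ch^{2s-1})$. For (5.4), take

$$F(t,z)=\chi_0(t)\int\phi\big(t,\gamma_*(t)+h(z,z')\big)H_2(z')\,dz'.\qquad\blacksquare$$

The next lemma is a form of the classical gain of half a derivative for the X-ray transform.

**Lemma 6.** *Let $|F|\le1$ and $V_0\ge V_1\ge1$. Let $(u,v)$ have a density bounded by $1/(V_0V_1)$ and supported in $[-2V_0,2V_0]\times[-V_1,V_1]$. Then*

$$\mathbb E\Big|\int_0^1\!\!\int F(\tau,z)H_1(z-u-v\tau)\,dz\,d\tau\Big|^2\le C/V_1.$$

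*Proof.* Only $0\le\tau\le1$ and $|z|\le CV_0$ matter. Set $F=0$ elsewhere, so that $\|F\|_{L^2}^2\le CV_0$. The Fourier transform in $u$ of the double integral is $H_1^\wedge(-\xi)F^\wedge(-v\xi,\xi)$. Since $\int H_1=0$, we have $|H_1^\wedge(\xi)|^2\le C|\xi|$.

Apply Plancherel's theorem in $u$ and substitute $\omega=-v\xi$. The integral of the square over $(u,v)\in\mathbb R^2$ is at most

$$C\iint\frac{|H_1^\wedge(-\xi)|^2}{|\xi|}\,|F^\wedge(\omega,\xi)|^2d\omega\,d\xi\le CV_0.$$

Multiplying by the bound on the density proves the lemma. ∎

## 5.2 Proofs of theorems

### 5.2.1 Proof of Theorem 1

*Lower bound.* Suppose that a length $\Delta<\Omega(\mathcal A,\varepsilon_n)$ is valid. By convexity of $\mathcal A$ and continuity of $\theta$, there are $f,f'\in\mathcal A$ and $0<\varepsilon<\varepsilon_n$ with

$$\theta(f)-\theta(f')>\Delta,\qquad\|f-f'\|_\Phi\le\varepsilon.$$

Comparing $\hat\theta$ with the midpoint of the two values gives a test with both error probabilities at most $\alpha$.

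Let $X_1,\dots,X_n$ be independent $N(\mu,1)$ variables with $\mu\in\{0,\varepsilon\}$. When the protocol asks for $(\phi_i,b_i)$, put $\pi_i=\varepsilon^{-1}\int\phi_i\langle b_i,f-f'\rangle\in[-1,1]$ and return

$$\int\phi_i\langle b_i,f'\rangle+\pi_iX_i+(1-\pi_i^2)^{1/2}Z_i',$$

where $Z_i'$ is a fresh standard normal variable. This reproduces the experiment under $f'$ if $\mu=0$ and under $f$ if $\mu=\varepsilon$. By the Neyman–Pearson lemma, the two errors sum to at least $2\,\mathbb P(Z_1>\sqrt n\,\varepsilon/2)>2\alpha$. This is a contradiction.

*The protocol.* Obtain $\tilde f$ from Lemma 2 and condition on it. It takes finitely many values, so the choices below are measurable. Put

$$\mathcal C=\{f\in\mathcal A:\|f-\tilde f\|_\infty\le r_n/2\}.$$

If $\mathcal C$ is empty, report $\hat\theta=\hat\Delta=0$. Otherwise form $\mathcal L$ at $f_0=\tilde f$ and define

$$\omega(\varepsilon)=\sup\{\mathcal L\eta:\eta\in\mathcal C-\mathcal C,\ \|\eta\|_\Phi\le\varepsilon\}.$$

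This function is finite, nonnegative, nondecreasing and concave. By Lemma 1, $\omega(\varepsilon)\le\Omega(\mathcal C,\varepsilon)+C\delta_n$.

Put $n_1=n-n_0$, $z'=z_\alpha+1/\log n$ and $\varepsilon'=2z'/\sqrt{n_1}$. Let $\lambda\ge0$ be a supergradient of $\omega$ at $\varepsilon'$. Then

$$\mathcal L\eta-\lambda\|\eta\|_\Phi\le B:=\omega(\varepsilon')-\lambda\varepsilon'\qquad\text{for }\eta\in\mathcal C-\mathcal C.$$

Let $\mathcal K$ be the set of finite convex combinations of the functionals $\eta\mapsto\int\phi\langle b,\eta\rangle$. By (A4), $\|\eta\|_\Phi=\sup_{\kappa\in\mathcal K}\kappa\eta$.

The expression $(\mathcal L-\lambda\kappa)\eta$ is affine in each variable and continuous in $\eta$ on the compact convex set $\mathcal C-\mathcal C$. The minimax theorem of Fan (1953) therefore allows us to interchange $\max_\eta$ and $\inf_\kappa$. So some $\kappa\in\mathcal K$ satisfies $(\mathcal L-\lambda\kappa)\eta\le B+\delta_n$ on $\mathcal C-\mathcal C$. The values $(\mathcal L-\lambda\kappa)(f-\tilde f)$, $f\in\mathcal C$, thus lie in an interval of length $B+\delta_n$. Let $\mu$ be its midpoint.

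Draw the remaining $n_1$ pairs $(\phi_i,b_i)$ independently, according to the weights of $\kappa$. Let $\bar R$ be the average of the residuals $Y_i-\int\phi_i\langle b_i,\tilde f\rangle$. For a large constant $C_1$, report

$$\hat\theta=\theta(\tilde f)+\mu+\lambda\bar R,\qquad\hat\Delta=\omega(\varepsilon')+C_1\delta_n.$$

*Validity.* Suppose that $f\in\mathcal C$. Then $\sqrt{n_1}\{\bar R-\kappa(f-\tilde f)\}=Z+V$, where $Z$ is standard normal. The term $V$ comes from the random choice of patterns and satisfies $\mathbb EV^2\le Cr_n^2$. By Lemma 1,

$$\big|\hat\theta-\theta(f)-\lambda(Z+V)/\sqrt{n_1}\big|\le(B+C_1\delta_n)/2.$$

Hence $\hat\theta-\theta(f)>\hat\Delta/2$ implies $Z+V>z'$. For large $n$, this event has probability at most

$$\mathbb P\Big(Z>z_\alpha+\frac1{2\log n}\Big)+Cr_n^2\log^2n\le\alpha-\frac c{\log n}.$$

The other tail is treated in the same way. The event $f\notin\mathcal C$ adds at most $n^{-2}$, so the pair is valid on $\mathcal A$.

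*Length.* Concavity gives $\omega(\varepsilon')\le(\varepsilon'/\varepsilon_n)\omega(\varepsilon_n)$, and $\varepsilon'/\varepsilon_n\to1$. Therefore

$$\hat\Delta\le(1+o(1))\,\omega(\varepsilon_n)+C\delta_n\le(1+o(1))\,\Omega(\mathcal C,\varepsilon_n)+C\delta_n.\tag{5.5}$$

Since $\mathcal C\subset\mathcal A$, the upper bound follows. If $f\in\mathcal C$, then $\mathcal C\subset\mathcal F_n(f)$. The lower bound applied to $\mathcal F_n(f)$ now gives the last claim. ∎

### 5.2.2 Proof of Theorem 2

Take $q'=q$ in the non-aligned case of (b), and $q'=\infty$ in the other cases. Put $h=n^{-\rho_{q'}/s}$, so that $h^{s+m+1/q'}=n^{-1/2}$ and $h^s=o(r_n)$.

For a small constant $c$, Lemma 4 gives $f_0+c\eta_h\in\mathcal F_n(f_0)$ and $\|c\eta_h\|_\Phi\le\varepsilon_n$. By Lemma 1, for some $c'>0$,

$$\Omega(\mathcal F_n(f_0),\varepsilon_n)\ge c'h^s-Ch^{2s-1}.$$

This proves the lower bounds. For $\Phi_\infty$ and in part (b), Lemmas 1 and 3 give

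$$\Omega(\mathcal F_n(f_0),\varepsilon_n)\le C(h^s+h^{-m-1/q'}\varepsilon_n+\delta_n)\le Ch^s.$$

Theorem 1 transfers these bounds to $\Delta_n$ and yields the limits in (a). ∎

### 5.2.3 Proof of Theorem 3

*(a)* For $\Phi_q$ with $q\le s+1$, both $\|\gamma\|_q$ and $\|W^{-1}\|$ are bounded uniformly over $\mathcal F$. So Lemma 3 holds uniformly in $f_0=\tilde f$, as it does for $\Phi_\infty$. Taking $h=n^{-\rho_q/s}$ there, the first inequality in (5.5) gives $\hat\Delta\le Cn^{-\rho_q}$ for every value of $\tilde f$.

For the lower bound take $X\equiv\varrho$ in Lemma 5. The fiber $\gamma^X$ is smooth and agrees with a line near $t=0$, but not everywhere. It is therefore not a polynomial, and Theorem 2 applies at $f^X$.

*(b)* Put $h=n^{-1/(2s+2m+1)}$ and $X(t)=\varrho(A+Bt)/2$, where $A$ and $B$ are independent and uniform on $[-1,1]$. Lemma 6 with $V_0=V_1=\varrho/(2h)$ gives $\mathbb E\,Q(\phi,X)^2\le Ch$ for every $\phi\in\Phi_\infty$.

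For a fixed protocol, the law of the patterns does not depend on the field. By (5.4), the Kullback–Leibler divergence between the experiments at $f^X$ and $f^X+c\eta^X_h$ is at most

$$Cc^2h^{2s+2m}\sum_{i=1}^n\mathbb E\big[Q(\phi_i,X)^2\mid X\big].$$

Its average over $X$ is at most $Cc^2nh^{2s+2m+1}=Cc^2$. Choose an $X$ for which this bound holds. For small $c$, Pinsker's inequality excludes a test with both errors at most $\alpha$. By Lemma 5, every valid length is then at least $c_1ch^s=c_1cn^{-\rho_2}$.

*(c) A random fiber.* Put $\epsilon=c_2/\log n$ with $c_2$ small. Let $\ell$ be the largest negative power of two such that

$$h^{s+m}\ell\log^2n\le n^{-1/2},\qquad\text{where }h=\epsilon\ell^{s+1}.\tag{5.6}$$

The two sides of this inequality have the same order. Since $\ell\le Ch^{1/(s+1)}\log n$, it follows that $h^s\ge c(n\log^6n)^{-\rho_{s+1}}$.

Let $\chi_1\in C_c^\infty(-1,2)$ equal one on $[0,1]$. With independent coefficients uniform on $[-1,1]$, define

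$$X(t)=\epsilon\sum_{R,p}(R\ell)^{s+1}\Big\{A_{R,p}+B_{R,p}\Big(\frac t{R\ell}-p\Big)\Big\}\chi_1\Big(\frac t{R\ell}-p\Big).$$

Here $R=1,2,4,\dots,1/\ell$, and $p$ runs over the integers with $0\le p<1/(R\ell)$. Each of the $O(\log n)$ scales contributes at most $C\epsilon$ to $\|X\|_{s+1}$. For small $c_2$, Lemma 5 therefore applies to every realization.

*One pattern.* Fix $\phi\in\Phi_\infty$ and split (5.4) as $Q=\ell\sum_{j=0}^{1/\ell-1}Q_j$, where

$$Q_j=\int_0^1\!\!\int F((j+\tau)\ell,z)\,H_1\big(z-X((j+\tau)\ell)/h\big)\,dz\,d\tau.$$

Let $\mathcal G_i$ be generated by the coefficients with $(p-1)R<i$. Then $|Q_j|\le C$, and $Q_j$ is $\mathcal G_{j+1}$-measurable.

For $j\ge i+2$, let $R$ be the largest power of two not exceeding $(j-i)/2$, and put $p=\lfloor j/R\rfloor$. Then $(p-1)R>j-2R\ge i$, so $(A,B)=(A_{R,p},B_{R,p})$ is not among the generators of $\mathcal G_i$. Its contribution to $X((j+\tau)\ell)/h$ is $u+v\tau$, with

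$$u=R^{s+1}\{A+B(j/R-p)\},\qquad v=R^sB.$$

Condition on all other coefficients and absorb their contribution into $F$ by shifting $z$. Lemma 6, with $V_0=R^{s+1}$ and $V_1=R^s$, gives

$$\mathbb E\big[|Q_j|\,\big|\,\mathcal G_i\big]\le CR^{-s/2}\le C/(j-i),$$

because $s\ge2$. Consequently, for every $i$,

$$\mathbb E\Big[\sum_{j\ge i}|Q_j|\,\Big|\,\mathcal G_{i+1}\Big]\le M:=C\log n.$$

We now use the moment argument of Khasminskii (1959). Put $S=\sum_j|Q_j|$. Summing over the last index, conditioning, and repeating gives

$$\mathbb ES^r\le r!\sum_{j_1\le\dots\le j_r}\mathbb E|Q_{j_1}\cdots Q_{j_r}|\le r!\,M^r.$$

Thus $\mathbb Ee^{S/(2M)}\le2$. For a large constant $C_2$ it follows that $\mathbb P(S>C_2\log^2n)<n^{-C_0}$.

*All patterns.* By a union bound, some realization of $X$ satisfies $|Q(\phi',X)|\le C_2\ell\log^2n$ for all $\phi'\in\Phi'$. Since $c\eta^X_h\in\mathcal F$, polynomial complexity and (5.6) give

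$$\|c\eta^X_h\|_\Phi\le Ccn^{-1/2}+C/n\le\varepsilon_n$$

for small $c$ and large $n$. Theorem 1 and Lemma 5 yield $\Delta_n(\mathcal F)\ge c_1ch^s$, which is the asserted bound.

*Polynomial fields.* Suppose that the components of $\psi$ have degree at most $r$. Each pattern is $\mathbf 1_I\cos(P+\beta)$, where $P$ is a polynomial without constant term. Let $|P|$ be the sum of its absolute coefficients. Proposition 2.1 of Stein and Wainger (2001) states that

$$\Big|\int_Oe^{iP}F\Big|\le C|P|^{-1/r}\sup(|F|+|\nabla F|)$$

for $F\in C^1$ and every convex subset $O$ of a fixed ball. If $|P|>n^{2r}$, we may therefore take $\phi'=0$.

Otherwise, restrict $I$ to the projection of $G$ and reduce $\beta$ modulo $2\pi$. Round $\beta$, the endpoints of $I$ and the coefficients of $P$ to multiples of $n^{-2}$. This produces polynomially many patterns, with error $O(n^{-2})$. ∎

### 5.2.4 Proof of Theorem 4

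Both protocols begin with Lemma 2. Condition on $\tilde f$, put $\eta=f-\tilde f$, and form $\gamma$, $\Gamma$, $\Lambda$ and $\mathcal L_{\tau,a}$ at $f_0=\tilde f$. Subtracting the known contribution of $\tilde f$ turns each later measurement into a measurement of $\eta$.

We add an estimate of $\mathcal L_{\tau,a}\eta$ to $\gamma(\tau,a)$, take the real part, and project onto the cross-section of $G$. The linearization error and the failure event of Lemma 2 contribute $O(\delta_n^2+n^{-2})$ to the risk. It remains to estimate $\mathcal L_{\tau,a}\eta$ when $\|\eta\|_\infty\le r_n$. Put $h=n^{-\rho_q/s}$.

*The case $q=2$.* In each round, draw $k$ uniformly from $\{k\in\mathbb R^d:|k|\le1/h\}$, a ball of volume $V\asymp h^{-d}$. A round of $2J$ measurements gives an unbiased estimate of $\eta^\wedge(k)$ with bounded second moment. There are at least $cn$ rounds, and their patterns do not depend on the data.

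With $K$ now defined on $\mathbb R^d$, we have $\mathcal L_{\tau,a}\eta=\int\kappa\eta+O(h^s)$, where

$$\kappa(x)=\Gamma(\tau,a)\int_0^\tau\Lambda(t,a)\,K_h\big((t,\gamma(t,a))-x\big)\,dt.$$

The transform $\kappa^\wedge$ is supported in the same ball. Also $\|\kappa\|_{L^1}\le C$, and the decay of $K$ in its first coordinate gives $\|\kappa\|_\infty\le Ch^{-m}$. Hence $\|\kappa\|_{L^2}^2\le Ch^{-m}$.

Multiply the output of each round by $(2\pi)^{-d}V\kappa^\wedge(-k)$ and average. By Parseval's identity, the average is unbiased for $\int\kappa\eta$. Its variance is at most

$$CV\|\kappa\|_{L^2}^2/n\le Ch^{-2m-1}/n=Ch^{2s}.$$

*The case $q=\infty$.* For $t\in[0,1]$ and $a\in\mathbb R^m$ put $F(t,a)=\Lambda(t,a)\eta(t,\gamma(t,a))$. This function is bounded and has bounded support. We must estimate $\int_0^\tau F(t,a)dt$. Define

$$F_j(a)=\int_0^1F(t,a)e^{-2\pi ijt}dt,\qquad c_j(\tau)=\int_0^\tau e^{2\pi ijt}dt,\qquad j\in\mathbb Z.$$

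Then $|c_j|\le(1+|j|)^{-1}$, and the target equals $\sum_jc_j(\tau)F_j(a)$.

The substitution $y=\gamma(t,a)$ expresses $F_j^\wedge(\xi)$ as an integral of $\eta$ against a known, uniformly bounded matrix function. Its phase is $2\pi jt+\xi\cdot a(t,y)$, where $a(t,y)$ is the seed of the estimated fiber through $(t,y)$. A bounded number of measurements from $\Phi_\infty$ therefore estimates $F_j^\wedge(\xi)$ without bias and with bounded second moment.

We claim that, with convolution in $a$,

$$\|K_{h'}*F-F\|_\infty\le C(h')^s\qquad\text{for all }h'\ge h.\tag{5.7}$$

By the variational equations, $\gamma$ has bounded $a$-derivatives of orders $1,\dots,s$, and $\Lambda$ has bounded $a$-derivatives up to order $s-1$. The function $\Lambda_1=K_{h'}*\Lambda$ is thus within $C(h')^{s-1}$ of $\Lambda$. Its derivatives of order below $s$ are bounded, and those of order $s$ are $O(1/h')$.

For large $n$ we have $\|\eta\|_\infty\le r_n\le h'$. So $F$ is within $C(h')^s$ of $\Lambda_1\,\eta(t,\gamma)$, whose derivatives of order $s$ are bounded by Leibniz's rule. This proves (5.7).

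For $2^l\le1+|j|<2^{l+1}$, put $h_j=h2^{l/(4s)}$. Approximate the target by

$$\sum_jc_j(\tau)(K_{h_j}*F_j)(a)=(2\pi)^{-m}\sum_jc_j(\tau)\int K^\wedge(h_j\xi)\,e^{i\xi\cdot a}F_j^\wedge(\xi)\,d\xi.\tag{5.8}$$

By (5.7) and the inequalities of Cauchy–Schwarz and Bessel, block $l$ contributes an error of at most $C2^{-l/2}h^s2^{l/4}$. The total error is $O(h^s)$.

Consider the measure on $\mathbb Z\times\mathbb R^m$ with density $(1+|j|)^{-1}\mathbf 1\{|\xi|\le1/h_j\}$. It does not depend on $(\tau,a)$, and its mass is at most

$$Ch^{-m}\sum_{l\ge0}2^{-lm/(4s)}\le Ch^{-m}.$$

In each round, draw $(j,\xi)$ from the normalized measure and estimate $F_j^\wedge(\xi)$. Importance weights bounded by $Ch^{-m}$ give an unbiased estimate of (5.8). Its variance is at most $Ch^{-2m}/n=Ch^{2s}$. ∎

# 6 Future research

We do not know whether the logarithmic factor in Theorem 3(c) is needed. The best rate for tracing all fibers in one scan with finitely many nonlinear encoding fields is also open. Finally, the slope $U$ need not be smooth where bundles merge, and the design of scans for such regions will require a different linearization.

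# Bibliography

[1] Armstrong, T.B., Kolesár, M. (2018) Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

[2] Banerjee, C. (2020) *Minimax Lower Bounds in High Order Tensor Models with Applications to Neuroimaging.* Dissertation, Michigan State University.

[3] Banerjee, C., Sakhanenko, L., Zhu, D.C. (2023) Global rate optimality of integral curve estimators in high order tensor models. *Teor. Veroyatnost. i Primenen.* 68, 301–321.

[4] Blackwell, D. (1953) Equivalent comparisons of experiments. *Ann. Math. Statist.* 24, 265–272.

[5] Carmichael, O., Sakhanenko, L. (2015) Estimation of integral curves from high angular resolution diffusion imaging (HARDI) data. *Linear Algebra Appl.* 473, 377–403.

[6] Catellier, R., Gubinelli, M. (2016) Averaging along irregular curves and regularisation of ODEs. *Stochastic Process. Appl.* 126, 2323–2366.

[7] Chang, X., Hu, Q., Mostajeran, C. (2026) Sampling design and confidence tubes for integral curves on Riemannian manifolds. arXiv:2611.00771.

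[8] Donoho, D.L. (1994) Statistical estimation and optimal recovery. *Ann. Statist.* 22, 238–270.

[9] Elfving, G. (1952) Optimum allocation in linear regression theory. *Ann. Math. Statist.* 23, 255–262.

[10] Fan, K. (1953) Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39, 42–47.

[11] Hennig, J., et al. (2008) Parallel imaging in non-bijective, curvilinear magnetic field gradients: a concept study. *MAGMA* 21, 5–14.

[12] Juditsky, A., Nemirovski, A. (2020) *Statistical Inference via Convex Optimization.* Princeton University Press.

[13] Kahane, J.-P. (1970) *Séries de Fourier absolument convergentes.* Springer.

[14] Khasminskii, R.Z. (1959) On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory Probab. Appl.* 4, 309–318.

[15] Koltchinskii, V., Sakhanenko, L., Cai, S. (2007) Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging: nonparametric kernel estimation and hypotheses testing. *Ann. Statist.* 35, 1576–1607.

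[16] Macovski, A. (1996) Noise in MRI. *Magn. Reson. Med.* 36, 494–497.

[17] Oh, S., Sakhanenko, L. (2026) Simultaneous inference for integral curves of noisy vector fields under geometric dependence. arXiv:2612.15854.

[18] Pauly, J., Nishimura, D., Macovski, A. (1989) A k-space analysis of small-tip-angle excitation. *J. Magn. Reson.* 81, 43–56.

[19] Puglisi, L., et al. (2026) Disentangling policy design in task-driven MRI acquisition. arXiv:2611.37548.

[20] Sakhanenko, L. (2011) Global rate optimality in a model for diffusion tensor imaging. *Theory Probab. Appl.* 55, 77–90.

[21] Sakhanenko, L. (2013) How to choose the number of gradient directions for estimation problems from noisy diffusion tensor data. In *Contemporary Developments in Statistical Theory*, Springer, 305–311.

[22] Stein, E.M. (1993) *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals.* Princeton University Press.

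[23] Stein, E.M., Wainger, S. (2001) Oscillatory integrals related to Carleson's theorem. *Math. Res. Lett.* 8, 789–800.

[24] Zientara, G.P., Panych, L.P., Jolesz, F.A. (1994) Dynamically adaptive MRI with encoding by singular value decomposition. *Magn. Reson. Med.* 32, 268–274.
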